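# SURVEY PROPAGATION AND THE ONSET OF HARDNESS FOR RANDOM CONSTRAINTS OVER LARGE ALPHABETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Survey Propagation (SP) on sparse random factor graphs with $n$ variables, where each constraint is an independent random relation of density $q^{-\theta}$, $0<\theta<1$, on an alphabet of size $q\to\infty$. Below an explicit threshold $\theta_*$ almost all surveys become trivial. Above it, from a frozen start, a positive fraction stay frozen for any fixed number of iterations. We prove that $\theta_*$ is a sharp computational threshold for two classes of algorithms. Stable algorithms can satisfy all but $o(n)$ constraints below it, and cannot above it. When $q\to\infty$ at fixed large $n$, the size of bounded-depth circuits that find a solution jumps at $\theta_*$ from $q^{O(1)}$ to $q^{\Omega(n)}$. Finally, if $q$ exceeds every power of $\log n$, the SP messages give the exponent of the number of clusters, for all but countably many $\theta$ in the satisfiable range.

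## I. INTRODUCTION

In this paper we determine what non-trivial surveys mean for a constraint satisfaction problem whose constraints have no special structure. Braunstein, Mézard, Weigt and Zecchina [1] extended Survey Propagation [2] to arbitrary discrete constraints by letting each variable carry a set of values, a *joker state*. They took a non-trivial solution of the SP equations as the sign of clustering, and reported that problems with trivial surveys are generally easy. They also asked for a rigorous definition of the clusters that SP describes.

We treat these questions for *generic* constraints, that is, independent random relations of density $q^{-\theta}$ over an alphabet of size $q\to\infty$. The arity and the mean degree stay constant. A scalar recursion for the sizes of the jokers defines a threshold $\theta_*$, at which four things change.

1. **Surveys.** Below $\theta_*$ almost all surveys become trivial, from every initial condition. Above it, from a frozen start, a positive fraction remain frozen after any fixed number of iterations (Theorem III.2).
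2. **Stable algorithms.** Call an algorithm stable if redrawing a bounded number of constraints changes $o(n)$ of its output values. Below $\theta_*$ a stable polynomial-time decimation violates $o(n)$ constraints, and none if $q$ exceeds every power of $\log n$. Above $\theta_*$ every stable algorithm violates $\Omega(n)$ constraints (Theorems V.3 and VI.1).
3. **Circuits.** Let $q\to\infty$ on a fixed large factor graph. Below $\theta_*$, bounded-depth circuits of size $q^{O(1)}$ find a solution, with an exponent independent of $n$. Above it they need size $q^{\Omega(n)}$, a fixed power of the cost of exhaustive search (Theorem VI.2).
4. **Clusters.** Let $q$ exceed every power of $\log n$. For all but countably many $\theta$ in the satisfiable range, there are $q^{n\Sigma+o(n)}$ clusters, where $\Sigma$ is read off the SP messages. It vanishes below $\theta_*$ and is positive above (Theorem VII.2).

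If every variable lies in $d\ge3$ constraints of arity $k$, then $\theta_*=1/(d-1)$, while the satisfiable range extends to $k/d$. The lower bounds are unconditional, but they concern only the two classes named. We make no claim about $k$-SAT or coloring.

Rigorous work on SP has interpreted its equations [3] and studied its prediction for the satisfiability threshold of $k$-SAT [4]. For $k$-SAT and coloring, the SP and clustering thresholds are predicted to differ [5]. The algorithmic bounds of [6] for $k$-SAT are asymptotic in $k$ and differ by a constant factor. The closest precedent for our results is XORSAT, where leaf removal locates the clustering transition and some sequential local algorithms fail beyond it [7]. Random relations over growing alphabets also define Model RB [8], which has growing degrees and constant density.

Our peeling is a fractional form of leaf removal. It uses the safe and rigid extensions of Shelah and Spencer [9], and its recursion resembles the one for load balancing [10]. The exponent $1/(d-1)$ is known from constructive embeddings in random graphs [11]. The bound for stable algorithms is an overlap gap argument [12], using Wein's sequence of solutions [13] and the correlation inequality of Huang and Sellke [14]. The circuit bound adapts Rossman's method [15], which was developed for detecting a subgraph at its existence threshold, to search among exponentially many solutions. Circuit bounds for random search problems that rest on stability appear in [16].

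Sec. II fixes the model, and Sec. III analyzes the SP iteration. Sec. IV turns the messages into a decomposition of the factor graph. This decomposition gives the algorithm in Sec. V, the lower bounds in Sec. VI, and the number of clusters in Sec. VII.

## II. GENERALITIES

### A. Generic constraints

A factor graph $G$ has a set $I$ of $n$ variables and $m$ constraints. Each constraint $a$ involves a set $I(a)$ of $k$ distinct variables, with $k\ge2$ fixed. Variables take values in $[q]=\{1,\dots,q\}$.

**Definition II.1.** Fix $\theta\in(0,1)$ and let $p=q^{-\theta}$. In a **generic instance** on $G$, the **table** $R_a\subset[q]^{I(a)}$ of each constraint contains each tuple independently with probability $p$. A pair $(a,\tau)$ is an **entry**, and it is **present** if $\tau\in R_a$. An assignment $x$ **uses** the entry $(a,x|_{I(a)})$, and satisfies $a$ if that entry is present.

Except in Sec. VI B, we let $n\to\infty$ and $q=q(n)\to\infty$, at any rate. We call $q$ *superpolylogarithmic* if $\log q/\log\log n\to\infty$. "With high probability" is abbreviated w.h.p.

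For $S\subset I$, let $e(S)$ count the constraints contained in $S$, and put
$$\Delta(S)=|S|-\theta e(S).$$
The sub-instance on $S$ has $q^{\Delta(S)}$ solutions on average. For $S\subset W$,
$$\mathbb E\,\#\{\text{pairs of solutions on }W\text{ that agree exactly on }S\}\le q^{2\Delta(W)-\Delta(S)}.\tag{1}$$

### B. Factor graphs

We draw $G$ from one of two ensembles. In the *Poisson ensemble* there are $\lfloor cn/k\rfloor$ constraints on independent uniform $k$-sets. In the *regular ensemble* every variable lies in $d\ge3$ constraints. It is generated by the configuration model, conditioned on distinct variables in each constraint, and we write $c=d$.

Two variables are at distance 1 if they share a constraint. The *ball* of radius $t$ around $v$ consists of the interior variables (distance less than $t$), the constraints that meet them, and the boundary variables (distance $t$). We use two properties, which hold in both ensembles.

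**(G1)** The empirical law of balls converges in probability to that of the usual Galton–Watson tree. Consequently small sets have small neighborhoods: for all $t$ and $\xi>0$ there is $\zeta>0$ such that, w.h.p., at most $\xi n$ variables and constraints lie within distance $t$ of any set of at most $\zeta n$ variables.

**(G2)** For every $\varepsilon>0$ there is $\delta>0$ such that, w.h.p., every $D\subset I$ with $|D|\le\delta n$ satisfies
$$X(D):=\sum_a\big(|I(a)\cap D|-1\big)_+\le(1+\varepsilon)|D|.$$

The first property is standard. For the second, let $|D|=s$. Any $j$ given slots of constraints all fall in $D$ with probability at most $(s/n)^j$. In the regular ensemble this is before the conditioning, which has probability bounded away from zero. Expanding the product over constraints gives
$$\mathbb E\,(n/s)^{X(D)}\le(1+2^ks/n)^m\le e^{Cs}.$$
By Markov's inequality and a union bound, (G2) fails with probability at most a constant times $\sum_{1\le s\le\delta n}\big(e^{C+1}(s/n)^\varepsilon\big)^s$. This is $o(1)$ for small $\delta$.

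Let $\theta_s$ be the supremum of the numbers $\theta$ such that, w.h.p., $\theta e(S)\le|S|$ for all $S$. We call $\theta<\theta_s$ the *satisfiable range*; Lemma VII.1 justifies the name.

### C. Survey propagation equations

We write the equations of [1] with allowed values in place of forbidden ones.

**Definition II.2.** Start from laws $H^0_{j\to a}$ on non-empty subsets of $[q]$, and iterate as follows.

- Draw independent sets $L_j\sim H^{t-1}_{j\to a}$ for $j\in I(a)\setminus i$. The **survey** $Q^t_{a\to i}$ is the law of the set of values of $x_i$ that extend to a tuple of $R_a$ with every $x_j\in L_j$.
- Draw independent sets $U_b\sim Q^t_{b\to j}$ for the constraints $b\ne a$ containing $j$. Then $H^t_{j\to a}$ is the law of $\bigcap_bU_b$, conditioned on being non-empty. If this event has probability zero, any law on non-empty sets may be used.

A survey is **trivial** if it is concentrated on $[q]$. In the **frozen start**, every $H^0_{j\to a}$ is uniform on the singletons.

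## III. SURVEY PROPAGATION

### A. The sizes of the jokers

We track a joker of size about $q^h$ through its exponent $h$, and a message that keeps a fraction $q^{-u}$ of the values through $u$. On a ball that is a tree, put $h=0$ on the boundary and compute towards the root
$$u_b=\Big(\theta-\sum_{j\text{ child of }b}h_j\Big)_+,\qquad g_j=1-\sum_{b\text{ child of }j}u_b,\qquad h_j=(g_j)_+.\tag{2}$$
Write $g^t(v)$ for the value at the root $v$ of a ball of radius $t$. The messages $h$ and $g$ are non-decreasing in $t$ and non-increasing in $\theta$, and $u$ behaves in the opposite way.

On the Galton–Watson tree, let $u^t,h^t$ be the messages along an edge computed from depth $t$, and let $u,h$ be their limits. Define
$$\varphi(\theta)=\lim_{t\to\infty}\mathbb P\big(g^t(\text{root})\le0\big),\qquad\theta_*=\sup\{\theta\in(0,1):\varphi(\theta)=0\},$$
with $\sup\emptyset=0$. The function $\varphi$ is non-decreasing.

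**Lemma III.1.** Consider a finite rooted tree with interior variables $V$ and boundary variables $\partial$. For $S\subset V$ let $F(S)=|S|-\theta e(S\cup\partial)$, counting only constraints of the tree. Then
$$g_{\rm root}=\min_{S\ni\rm root}F(S)-\min_{S\not\ni\rm root}F(S).$$

*Proof.* Use induction from the leaves. Including a variable $j$ costs 1. It allows each child constraint $b$ to gain $\theta$, provided all children of $b$ are included. Forcing an interior child into $S$ costs an extra $(g)_+=h$, and a boundary child costs nothing. The net gain at $b$ is therefore $u_b$. ∎

### B. An example: the regular ensemble

If $\theta\ge1/(d-1)$, then $h^t=0$ for all $t$, and $\varphi=1$. If $\theta<1/(d-1)$, then $h^1>0$. The increments of $h^t$ are then multiplied by $(k-1)(d-1)>1$ at each step, until $u^t$ reaches $0$. Thus
$$\theta_*=\frac1{d-1},\qquad\theta_s=\frac kd.$$
The second equality holds because $e(S)\le d|S|/k$, with equality for $S=I$.

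For $1/d<\theta<1/(d-1)$ the first iterate satisfies $0<h^1<\theta$. These variables are neither frozen nor completely free, so jokers of intermediate size are essential.

The window $(\theta_*,\theta_s)$ is also non-empty in the Poisson ensemble with large $c$. For fixed $c\theta>1$, the law of large numbers keeps $\mathbb P(h^t=0)$ close to 1 for all $t$. For fixed $c\theta<k$, a Chernoff bound summed over the sets $S$ gives $\theta<\theta_s$.

### C. The threshold

**Theorem III.2.**

(a) Let $\theta<\theta_*$ and $\xi>0$. There is $t$ such that, w.h.p., all but $\xi n$ surveys are trivial at every iteration from $t$ on, for every initial condition.

(b) Let $\theta>\theta_*$. There is $\beta>0$ such that, for each fixed $t$, the following holds w.h.p. from the frozen start. At least $\beta n$ of the laws $H^t_{j\to a}$ give probability $1-o(1)$ to singletons.

*Proof.* We first note two facts about (2).

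- If $\theta<\theta_*$, then $\mathbb P(u^t=0)\to1$.
- If $\theta>\theta_*$, then the value of $g$ along an edge is negative with probability bounded away from zero, uniformly in the depth.

In the regular ensemble both follow from the example. In the Poisson ensemble, take $\theta'$ strictly between $\theta$ and $\theta_*$.

If $\theta<\theta'$, then $u=0$ almost surely at $\theta'$, since otherwise the unbounded degrees would give $\varphi(\theta')>0$. So the incoming messages $h$ at $\theta'$ sum to at least $\theta'>\theta$, and at $\theta$ the message $u^t$ vanishes after finitely many steps.

If $\theta'<\theta$, then $g\le0$ at $\theta'$ implies $g<0$ at $\theta$, because every positive $u_b$ increases strictly. The value along an edge has the same law as the value at the root, so $\varphi(\theta')>0$ gives the second fact.

(a) Take $\theta'\in(\theta,\theta_*)$, put $\gamma=\theta'-\theta$, and compute (2) at $\theta'$ on a fixed finite tree. We claim that, with probability tending to 1, each variable $j$ has a family of $q^{O(1)}$ sets with these properties. The family is determined by the tables below $j$, and its members have size at least $q^{h_j}$. Whatever laws are placed on the boundary, every set in the support of the law $H$ at $j$ contains a member.

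If $h_j=0$, take the singletons. Otherwise choose one member of the family of each grandchild of $j$. Each child constraint $b$ then generates a set $U_b$. It contains each value independently, with probability at least $1-\exp(-q^{\sum h-\theta})$, where the sum is over the children of $b$.

If $u_b=0$, then $\sum h-\theta\ge\gamma$, so $U_b=[q]$ except with probability $qe^{-q^\gamma}$. If $u_b>0$, then $\sum h-\theta=\gamma-u_b$, so for large $q$ each value is kept with probability at least $2q^{-u_b}$.

By the Chernoff bound, $|\bigcap_bU_b|\ge q^{h_j}$ except with probability exponentially small in a power of $q$. A union bound over the $q^{O(1)}$ choices lets us take these intersections as the family of $j$. This proves the claim.

The same computation shows that a constraint with $u_b=0$ sends the trivial survey. Now apply the first fact, (G1) and Markov's inequality. Later iterations are covered because the initial condition is arbitrary.

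(b) Fix a finite tree with $g=g_{\rm root}<0$, and let $f=\min F$. Call a boundary assignment $y$ *extendable* if the number $Z_y$ of its extensions to solutions on the tree is positive. Suppose such a $y$ exists. The successive conditionings in Definition II.2 then amount to choosing $y$ uniformly among the extendable assignments. The law $H^t$ is that of the set of root values over the extensions of $y$.

Let $Z=\sum_yZ_y$. In a tree, every non-empty $S$ has $e(S)<|S|$, so $\Delta(S)\ge1$. By (1) and Chebyshev's inequality, $Z\ge\mathbb EZ/2$ with probability tending to 1. Also by (1),
$$\mathbb E\sum_yZ_y^2=O\big((\mathbb EZ)^2q^{-|\partial|-f}\big).$$
By the Markov and Cauchy–Schwarz inequalities, with probability tending to 1 there are at least $q^{|\partial|+f-o(1)}$ extendable $y$.

Let $S^*$ minimize $F$; it contains the root by Lemma III.1. Suppose $y$ has two extensions that differ at the root. They restrict to two solutions on $S^*\cup\partial$ that agree exactly on some $S\cup\partial$, where $S$ omits the root. Then $F(S)\ge f-g$. By (1), the expected number of such $y$ is $O(q^{|\partial|+f+g})$, which is a vanishing fraction of the extendable ones. The second fact, (G1) and Markov's inequality finish the proof. ∎

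## IV. PEELING

### A. Blocks and rigid sets

For $D\subset W\subset I$, let $e_W(D)$ count the constraints that are contained in $W$ and meet $D$. The *surplus* of $D$ in $W$ is
$$s_W(D)=|D|-\theta e_W(D)=\Delta(W)-\Delta(W\setminus D).$$
It does not decrease when $W$ shrinks. For disjoint $D$ and $D'$,
$$s_W(D\cup D')=s_W(D)+s_{W\setminus D}(D').\tag{3}$$

**Definition IV.1.** Fix parameters $(r,\theta)$. A set $D\subset W$ is **loose** in $W$ if $|D|\le r$ and $s_W(D)>0$. A **block** is a loose set that is minimal under inclusion. The set $W$ is **rigid** if it has no loose subset.

A block is connected, because the surplus adds over parts that share no constraint. If $D$ is a block of $W$ and $S\subset W$ meets $D$, then (3) and minimality give
$$s_S(D\cap S)\ge s_{W\setminus(D\setminus S)}(D\cap S)=s_W(D)-s_W(D\setminus S)>0.\tag{4}$$
In particular, a block never meets a rigid subset of $W$.

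The *peeling* starts from $W_0=I$. In each round we greedily select a maximal family of blocks of $W_i$ at pairwise distance at least 2, and delete them to obtain $W_{i+1}$. It depends only on $G$, and it takes polynomial time for fixed $r$.

Among any $T$ consecutive rounds, one deletes at most $n/T$ variables. Let $Y$ be the set of variables within distance 1 of those deleted in that round. By maximality, $Y$ meets every loose subset of the set from which the round started. By (G1), $Y$ and its neighborhood of any given radius are an arbitrarily small fraction of $I$ when $T$ is large. We call such a round *quiet*.

### B. Two lemmas

**Lemma IV.2.** Suppose the ball of radius $t$ around $v$ is a tree.

(a) If $g^t(v)>0$ and the ball has at most $r$ variables, then every $W\ni v$ has a loose subset inside the ball.

(b) If $g^t(v)\le0$ and $t>Tr$, then $v\in W_T$.

*Proof.* (a) Let $S$ minimize $F$. By Lemma III.1, no minimizer contains $v$. The set $D=(W\cap V)\setminus S$ contains $v$, and $s_W(D)\ge F(S\cup D)-F(S)>0$.

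(b) Let $S\ni v$ minimize $F$. We show by induction that the variables of $S$ within distance $t-1-ir$ of $v$ belong to $W_i$.

Suppose a block $D$ of $W_i$ meets $S$ within distance $t-1-(i+1)r$ of $v$. All constraints meeting $D$ then lie within distance $t-1-ir$. They avoid $\partial$, and those contained in $S$ are contained in $W_i$. Hence
$$s_{S\cap W_i}(D\cap S)=F(S)-F(S\setminus D)\le0,$$
which contradicts (4). ∎

**Lemma IV.3.** Assume (G2) with constants $\varepsilon,\delta$, and let $r\ge k/\varepsilon$. If $Y$ meets every loose subset of $W$, then every $D\subset W$ with $|D|\le\delta n$ satisfies
$$\theta e_W(D)\ge(1-3\varepsilon)|D|-|Y|.$$

*Proof.* Form the incidence graph between $D$ and the constraints that meet $D$ at least twice. Consider a component with $s>k/\varepsilon$ variables. By (G2), its cycle rank is at most $\varepsilon s+1\le2\varepsilon s$.

Take a spanning tree rooted at a variable, and delete the variable at the end of each non-tree edge. Next, repeatedly delete a lowest variable whose subtree holds more than $1/\varepsilon$ variables, detaching that subtree. This deletes at most $\varepsilon s$ further variables, and leaves pieces with at most $k/\varepsilon$ variables.

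Do this in every such component, and also delete $Y$. At least $(1-3\varepsilon)|D|-|Y|$ variables remain. They form pieces $P$ of size at most $r$, and no constraint meets two pieces. No piece is loose, so $|P|\le\theta e_W(P)$. Sum over the pieces. ∎

### C. The core

Let $\mathcal K^t(\theta)$ be the set of variables $v$ whose ball of radius $t$ is a tree with $g^t(v)\le0$.

**Proposition IV.4.** Let $\theta\in(0,1)$ and $\xi>0$.

(a) For all large $t$, and then all large $r$, there is $T$ such that w.h.p. the $(r,\theta)$-peeling satisfies
$$|W_T\setminus\mathcal K^t(\theta)|\le\xi n,\qquad|\mathcal K^t(\theta)|\le(\varphi(\theta)+\xi)n.$$

(b) If $\varphi(\theta)=0$, there is a constant $r$, independent of $\xi$, such that w.h.p. the $(r,\theta)$-peeling deletes every variable. Moreover $|W_T|\le\xi n$ w.h.p. for some constant $T=T(\xi)$.

(c) If $\theta'<\theta$, then for all small $\delta>0$ there is w.h.p. a $(\delta n,\theta)$-rigid set of size at least $(\varphi(\theta')-\xi)n$.

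*Proof.* (a) The second bound follows from (G1). Choose $r$ so that all but $\xi n/2$ of the balls of radius $t$ are trees with at most $r$ variables. Consider a quiet round among the first $T$, starting from $W_i$. By Lemma IV.2(a), each variable of $W_i\setminus\mathcal K^t(\theta)$ either has one of the excluded balls or is within distance $t$ of $Y$. For large $T$, at most $\xi n/2$ variables are of the second kind.

(b) Choose $\varepsilon$ with $(1-3\varepsilon)-\theta(1+\varepsilon)\ge\varepsilon$, and take $\delta$ from (G2). By (a), there are $r\ge k/\varepsilon$ and $T_0$ with $|W_{T_0}|\le\delta n$.

Let $W\subset W_{T_0}$, and let $Y$ meet every loose subset of $W$. Apply Lemma IV.3 with $D=W$, and use $e(W)\le X(W)\le(1+\varepsilon)|W|$. This gives
$$|Y|\ge\varepsilon|W|.$$
Taking $Y=\emptyset$ shows that the peeling cannot stop at a non-empty set. Taking a quiet round after $T_0$ gives the second claim.

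(c) Choose $\varepsilon$ with $(1-3\varepsilon)\theta/\theta'\ge1+\varepsilon$. Take $\delta_0\le\xi$ from (G2), and peel with parameters $(\lceil k/\varepsilon\rceil,\theta')$. For a large constant $T$, one of the first $T$ rounds has $(\theta/\theta')|Y|\le\varepsilon\delta_0n/2$. Let $W$ be the set from which it starts. By Lemma IV.2(b) and (G1), $|W|\ge(\varphi(\theta')-o(1))n$.

By Lemma IV.3 at $\theta'$, the surplus at $\theta$ satisfies
$$s_W(D)\le\varepsilon(\delta_0n/2-|D|)\qquad\text{for all }D\subset W\text{ with }|D|\le\delta_0n.$$
Let $D^*$ maximize the surplus over these sets. Since $s_W(D^*)\ge0$, we have $|D^*|\le\delta_0n/2$. By (3) and maximality, $W\setminus D^*$ is $(\delta_0n/2,\theta)$-rigid. It has the required size, and any $\delta\le\delta_0/2$ works. ∎

## V. DECIMATION

An algorithm receives $G$, the tables and an independent random seed. It returns an assignment.

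**Definition V.1.** An algorithm is **stable** if the following holds for every constant $M$. Keep $G$ and the seed, and redraw each table independently with probability $M/m$. Then the expected Hamming distance between the two outputs is $o(n)$.

There is no restriction on running time, or on how $G$ is used. By (G1), an algorithm is stable if each output value depends only on the tables within a bounded distance. This includes SP-guided decimation with a local rule and a bounded number of iterations and rounds.

Another example is a polynomial map $f$ from the entries to $(\mathbb R^q)^n$, of degree $o(n)$ and with $\mathbb E\|f\|^2=O(n)$. It is rounded by setting $x_v=z$ if $f_v$ is within a uniform random radius in $[1/3,2/3]$ of the $z$-th basis vector, and $x_v=1$ if there is no such $z$. By the Efron–Stein decomposition, redrawing changes $f$ by $o(n)$ in mean square. The rounded value changes with probability $O(\|f_v-f'_v\|)$, so the algorithm is stable.

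The constraints *of* a block $D$ of $W$ are those counted by $e_W(D)$.

**Lemma V.2.** In any factor graph, let $D$ be a block of $W$ for parameters $(r,\theta')$, where $\theta'>\theta$. Put $\gamma=1-\theta/\theta'$, and fix the values on $W\setminus D$. The probability that no assignment of $D$ satisfies the constraints of the block is at most $\exp(-2^{-r-1}q^\gamma)$.

*Proof.* Let $\mu$ be the expected number of satisfying assignments of $D$. Janson's inequality [17] bounds the probability by $\exp(-\mu^2/2\Lambda)$. Here $\Lambda$ sums the probability that both assignments succeed, over ordered pairs that use a common entry, including equal pairs.

Such a pair agrees exactly on a non-empty set $D'\subset D$. With $S=(W\setminus D)\cup D'$, the pairs agreeing exactly on $D'$ contribute at most $\mu^2q^{-s_S(D')}$. By (4) at $\theta'$ we have $\theta'e_S(D')<|D'|$, so the surplus at $\theta$ is at least $\gamma$. Hence $\Lambda\le2^r\mu^2q^{-\gamma}$. ∎

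A block has fewer than $r/\theta'$ constraints, so only $q^{O(1)}$ outside assignments matter to it. For fixed $r$ and superpolylogarithmic $q$, a union bound gives:

**(E)** W.h.p., every block deleted by the $(r,\theta')$-peeling can be satisfied for *all* values of the variables outside it.

**Theorem V.3.** If $\theta<\theta_*$, there is a stable algorithm, running in time polynomial in $n$ and $q$, whose output w.h.p. violates $o(n)$ constraints. If $q$ is superpolylogarithmic, the output is w.h.p. a solution.

*Proof.* Take $\theta'\in(\theta,\theta_*)$, and peel at $(r,\theta')$ with $r$ from Proposition IV.4(b). Assign the blocks in the reverse order of their deletion. Give each block the lexicographically first assignment that satisfies its constraints, or a default assignment if there is none.

Every constraint belongs to exactly one block, and the tables of a block have not been read when it is reached. By Lemma V.2, the expected number of failed blocks is $o(n)$, and each failure violates a bounded number of constraints. Under (E) there are no failures.

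For stability, fix a small $\xi>0$ and take $T$ with $|W_T|\le\xi n$. A block depends only on adjacent blocks deleted in later rounds. So the value at $v\notin W_T$ depends only on tables within distance $Tr$ of $v$, and on tables contained in $W_T$. By (G1) and (G2), there are at most $o(n)+2\xi n$ of these. The probability that one of them is redrawn is $O(M\xi)$. The expected Hamming distance is thus $O((M+1)\xi n)$, and $\xi$ is arbitrary. ∎

By Lemma IV.2(b), a variable that stays frozen for many iterations of (2) is deleted late, and is therefore fixed early. This decimation follows the transient of SP, since the limiting surveys are trivial.

## VI. THE HARD REGION

Let $\theta>\theta_*$, and choose $\theta_1\in(\theta_*,\theta)$. By Proposition IV.4(c), there is $\delta>0$ such that w.h.p. $G$ has an $(r,\theta_1)$-rigid set $K$ with
$$r=\lfloor\delta n\rfloor,\qquad|K|\ge r.$$
With $\varepsilon=\theta/\theta_1-1>0$, rigidity reads
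$$\theta e_K(D)\ge(1+\varepsilon)|D|\qquad\text{for all }D\subset K\text{ with }|D|\le r.\tag{5}$$
In particular $\theta e(K)>r$.

### A. Stable algorithms

**Theorem VI.1.** If $\theta>\theta_*$, there is $\xi>0$ such that the output of every stable algorithm w.h.p. violates more than $\xi n$ constraints.

*Proof.* Choose $\xi>0$ with $\xi n\le\min(\varepsilon r/4,r/8)$ for large $n$. Say that the algorithm *succeeds* if it violates at most $\xi n$ constraints. Suppose it succeeds with probability at least $\sigma>0$ along a subsequence.

Choose constants $J$ and $B$ such that, for large $n$,
$$J\varepsilon r/4\ge2n,\qquad2^me^{-B\xi n}\le e^{-3n}.$$
The constant $M$ will be chosen last. Let $R^0,R^1,\dots$ be the stationary Markov chain that redraws each table with probability $M/m$ at each step, and let $x^t$ be the output on $R^t$. Let $T_0$ be the least even integer that is at least $Bm/M$, and put $T=JT_0$.

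*A lower bound.* Call a step *good* if the algorithm succeeds at both ends and the two outputs differ in at most $r/2$ places. The kernel of the chain is positive semidefinite, so both ends succeed with probability at least $\sigma^2$. By stability, we can fix a seed, and a graph satisfying (5), for which a step is good with probability at least $\sigma^2/2$.

Let $P$ be the kernel restricted to good steps. It is self-adjoint and $T$ is even, so Jensen's inequality for its spectral measure gives, as in [14],
$$\mathbb P(\text{all }T\text{ steps are good})=\langle1,P^T1\rangle\ge\langle1,P1\rangle^T\ge(\sigma^2/2)^T\ge e^{-n}.\tag{6}$$
The last inequality holds when $M$ is a large enough constant.

*Selected times.* Put $t_0=0$. Given $t_0,\dots,t_{j-1}$, call $v\in K$ *new* for an assignment if its value differs from each of $x^{t_0}_v,\dots,x^{t_{j-1}}_v$. Let $t_j$ be the first later time whose output has at least $r/2$ new variables, and let $D_j$ be the set of these variables. If all steps up to $t_j$ are good, then $|D_j|\le r$.

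*The selected times occur.* Condition on the chain up to $t_{j-1}$, where $j\le J$, and run $T_0$ more steps. A given table survives these steps with probability at most $e^{-B}$. So all but $\xi n$ tables are redrawn, except with probability $e^{-3n}$.

At most $(J+1)^nq^{r/2}$ assignments of $K$ have fewer than $r/2$ new variables. Each violates at most $\xi n$ of the redrawn constraints with probability at most
$$2^mp^{e(K)-2\xi n}\le2^mq^{-3r/4}.$$
Since $q\to\infty$, the union of these events has probability at most $e^{-3n}$. Thus, outside an event of probability $2Je^{-3n}$, if all $T$ steps are good then $t_j\le t_{j-1}+T_0$ for every $j\le J$.

*The selected outputs cannot exist.* We take a union bound over the times $t_j$, the restrictions of the $x^{t_j}$ to $K$, and their sets of violated constraints. There are at most $q^n$ choices for $x^0$. For each $j\ge1$ there are $e^{O(n)}$ ways to specify the time, the violated constraints, the set $D_j$, and the values outside $D_j$. There are then $q^{|D_j|}$ choices for the values on $D_j$.

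Each satisfied constraint in $K$ that meets $D_j$ requires a present entry containing a new value. These entries are distinct for different $j$. Distinct entries are independent, whatever the times at which they are read. By (5), index $j$ therefore contributes a factor at most
$$e^{O(n)}q^{|D_j|}p^{e_K(D_j)-\xi n}\le e^{O(n)}q^{-\varepsilon r/4}.$$
The total is at most $e^{O(n)}q^{n-2n}\le e^{-3n}$.

So all steps are good with probability at most $(2J+1)e^{-3n}$, contradicting (6). ∎

### B. Bounded-depth circuits

In this subsection $G$ is fixed and $q\to\infty$. A circuit reads the $mq^k$ entries and outputs an assignment in binary. It has NOT gates and AND and OR gates of unbounded fan-in, and it may depend on $G$. Its size is the number of wires.

**Theorem VI.2.**

(a) If $\theta<\theta_*$, there is a constant $C$ such that, with probability tending to 1 as $n\to\infty$, $G$ has the following property. As $q\to\infty$, some circuits of depth $O(n)$ and size $O(q^C)$ output a solution with probability tending to 1.

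(b) If $\theta>\theta_*$, there is $\kappa_0>0$ such that, with probability tending to 1 as $n\to\infty$, $G$ has the following property. As $q\to\infty$, all circuits of depth $o(\log q/\log\log q)$ and size at most $q^{\kappa_0n}$ output a solution with probability tending to 0.

When $\theta<\theta_s$, the instances in (b) are satisfiable with probability tending to 1, by (1) and Chebyshev's inequality.

For (a), implement the algorithm of Theorem V.3 and apply Lemma V.2. For one block, testing all assignments and selecting the first valid one takes constant depth and $O(q^{2r+k+1})$ wires, where $r$ is the constant block size.

Part (b) follows from the next proposition with $r=\lfloor\delta n\rfloor$, for which $\ell$ is bounded.

**Proposition VI.3.** Let $G$ be any factor graph with an $(r,\theta_1)$-rigid set $K$, where $r\le|K|$ is a positive integer and $\theta_1<\theta$. Put $\ell=\lceil\log_{3/2}(m/r)\rceil$, and suppose
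$$k<\kappa<\frac{(\theta-\theta_1)r}{3\ell}.$$
Then circuits of size at most $q^\kappa$ and depth $o(\log q/\log\log q)$ output a solution with probability tending to 0.

*Proof.* Add one gate for each constraint, which checks whether the output satisfies it. The size is still $O(q^\kappa)$. Let $\mathcal O$ be the list of output bits and checking gates; it has length $O(\log q)$.

The following objects are called *nodes*: the inputs, the NOT gates, the AND or OR of each initial segment of the inputs of a gate, and the initial segments of $\mathcal O$. There are $O(q^\kappa)$ nodes. Each is a list of $O(\log q)$ Boolean functions, and each non-input node is determined by at most two earlier nodes.

*Covering the constraints.* Suppose the output $x$ on tables $R$ is a solution. Let $E_K$ be the set of constraints contained in $K$. Regard each node as a function of the entries that $x$ uses in $E_K$, with all other entries fixed as in $R$. Say that a node *covers* $a\in E_K$ if this function depends on the entry of $a$.

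An input covers at most one constraint. The full list $\mathcal O$ covers all of $E_K$, because removing the entry of $a$ changes either the output or the checking gate of $a$. A constraint covered by a non-input node is covered by one of its predecessors.

Hence, for every $U\subset E_K$ with $|U|\ge2$, some node covers between $1/3$ and $2/3$ of $U$. To find it, take a first node that covers more than $2/3$, and pass to its predecessor that covers more.

Start from $U=E_K$, which has more than $r$ elements. Repeatedly remove from $U$ the constraints covered by such a node. After at most $\ell$ steps,
$$r/3\le|U|\le r.$$
Let $\Gamma$ be the set of Boolean functions in the chosen nodes. Together they cover exactly $E'=E_K\setminus U$.

Let $V'$ be the set of variables in constraints of $E'$, and put $D=K\setminus V'$. Then $e_K(D)\le|U|\le r$. A subset of $D$ of size $r$ would meet at least $r/\theta_1>r$ constraints of $E_K$, so $|D|<r$. Rigidity now gives
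$$|D|\le\theta_1|U|.\tag{7}$$

*Live assignments.* Fix $U$ and $\Gamma$. Call $z\in[q]^{V'}$ *live* in $R$ if two conditions hold. First, the entries that $z$ uses in $E'$ are present. Second, each of them is relevant to some function of $\Gamma$, regarded as a function of these entries with all others fixed as in $R$. Let $N$ be the number of live assignments.

In the situation above, $\Gamma$ does not depend on the entries that $x$ uses in $U$. So $x|_{V'}$ is live in the tables obtained by removing those entries.

For a fixed $x\in[q]^K$, this last event is independent of the removed entries. Its probability is at most $(1-p)^{-|U|}$ times the probability that $x|_{V'}$ is live in $R$. Those entries must also be present in $R$. Summing over $x$,
$$\mathbb P(\text{success})\le\sum_{U,\Gamma}q^{|D|}\Big(\frac p{1-p}\Big)^{|U|}\mathbb EN.\tag{8}$$

*There are few live assignments.* Fix $\gamma>0$. Let $\Lambda\ge1$ bound the depth, and put $\lambda=q^{-\gamma/\Lambda}$. Generate $R$ in three stages.

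1. Set each entry to 0 independently with probability $1-2p$.
2. Apply $\Lambda$ random restrictions to the remaining entries. Each leaves a free entry free with probability $\lambda$, and otherwise gives it a uniform bit.
3. Give uniform bits to the entries that are still free, which we call *survivors*.

Given $R$, the present entries are survivors independently with probability $q^{-\gamma}$.

Håstad's switching lemma [18] states that, after one such restriction, a DNF or CNF of width $w$ fails to have a decision tree of depth $w$ with probability at most $(C_0\lambda w)^w$, where $C_0$ is absolute. Take $w=\lceil C_1\Lambda\rceil$ with $C_1$ a large constant. The assumption on the depth gives
$$2^w=q^{o(1)},\qquad(C_0\lambda w)^w\le q^{-\gamma C_1/2}.$$
Apply the lemma layer by layer, to every Boolean function among the nodes. Except with probability $q^{-n}$, all of them have decision trees of depth $w$ after stage 2. The functions in $\Gamma$ then depend on only $|\Gamma|2^w=q^{o(1)}$ survivors in total.

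If $z$ is live and all its entries in $E'$ survive, they must all be among these $q^{o(1)}$ entries. They determine $z$, so there are $q^{o(1)}$ such $z$. Since $N\le q^n$ always,
$$q^{-\gamma|E'|}\,\mathbb EN\le q^{o(1)}+1.$$

There are $O(q^{\kappa\ell})$ pairs $(U,\Gamma)$. Combining the last bound with (7) and (8),
$$\mathbb P(\text{success})\le q^{\kappa\ell-(\theta-\theta_1)r/3+\gamma m+o(1)}.$$
This tends to 0 when $\gamma$ is small. ∎

## VII. CLUSTERING

Throughout this section $q$ is superpolylogarithmic.

### A. The number of solutions

**Lemma VII.1.** If $\theta<\theta_s$ and $\zeta>0$, then w.h.p. the number $Z$ of solutions is positive and at least $q^{\Delta(I)-\zeta n}$.

*Proof.* For some $\eta>0$, w.h.p. $\theta e(S)\le(1-\eta)|S|$ for all $S$. By the max-flow min-cut theorem, each constraint can split a weight $\theta$ among its variables so that every variable $v$ receives a total $\ell_v\le1-\eta$.

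Fix $0<\alpha<\min(\eta,\zeta)$. Divide the alphabet of $v$ into at least $q^{1-\ell_v-\alpha}/4$ parts, each of size at least $q^{\ell_v+\alpha}$. This divides $[q]^n$ into at least $4^{-n}q^{\Delta(I)-\alpha n}$ boxes.

Consider $j$ entries that a single assignment can use, and let $S$ be the set of their variables. Then $\sum_{v\in S}\ell_v\ge\theta j$ and $|S|\ge\theta j$. So a uniform assignment in a given box uses all $j$ entries with probability at most $q^{-\theta(1+\alpha)j}$.

We now use the theorem of Frankston, Kahn, Narayanan and Park [19, Theorem 1.6 and Remark 2.2]. Suppose a uniform member of a multiset of $m$-element sets contains any $j$ given elements with probability at most $\kappa^{-j}$. Then a random subset of the ground set, of density at least $C\kappa^{-1}\log m$, contains a member with probability tending to 1 as $m\to\infty$. The constant $C$ is absolute.

Here $\kappa=q^{\theta(1+\alpha)}$, and $p\kappa=q^{\theta\alpha}\gg\log m$. So each box contains a solution with probability $1-o(1)$. By Markov's inequality, w.h.p. at least half of the boxes do. ∎

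### B. The number of clusters

Join two solutions if they differ in at most $\gamma n$ variables. The connected components are the *$\gamma$-clusters*, and $\mathcal N_\gamma$ denotes their number. With $h_1,\dots,h_k$ independent copies of the limiting message $h$, define
$$\Sigma(\theta)=\varphi(\theta)-\frac{\theta c}k\,\mathbb P(h_1+\dots+h_k\le\theta).$$
In the regular ensemble, $\Sigma=1-\theta d/k$ above $\theta_*$.

**Theorem VII.2.** Let $q$ be superpolylogarithmic. Let $\theta<\theta_s$ be a continuity point of $\varphi$, which excludes at most countably many values. For every $\omega>0$ and every sufficiently small fixed $\gamma>0$, w.h.p.
$$\big|\log_q\mathcal N_\gamma-n\Sigma(\theta)\big|\le\omega n.$$
Moreover $\Sigma(\theta)=0$ if $\theta<\theta_*$, and $\Sigma(\theta)>0$ if $\theta>\theta_*$.

*Proof.* Fix a small $\xi>0$, and choose a small $\eta>0$ with $\varphi(\theta+\eta)-\varphi(\theta-2\eta)\le\xi$. Let $W=W_T$ come from Proposition IV.4(a) at $\theta+\eta$, with $t$ large. Let $K$ be a $(\delta n,\theta-\eta)$-rigid set from Proposition IV.4(c), with $\theta'=\theta-2\eta$ and $\delta\le\xi$.

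By (4), $K\subset W$. Comparing sizes, and using $\mathcal K^t(\theta)\subset\mathcal K^t(\theta+\eta)$, we see that $K$, $W$ and $\mathcal K^t(\theta)$ differ pairwise in $O(\xi n)$ variables.

*The value of $\Delta(W)$.* Consider a constraint of the infinite tree, with incoming messages $h_1,\dots,h_k$. Its $i$-th variable has $g\le0$ exactly when
$$h_i\le\Big(\theta-\sum_{j\ne i}h_j\Big)_+.$$
These $k$ inequalities hold together exactly when $\sum_jh_j\le\theta$. By (G1), $\Delta(\mathcal K^t(\theta))/n$ tends to $\Sigma$ as $n\to\infty$ and then $t\to\infty$.

Small sets meet few constraints. So $\Delta(W)/n$ is w.h.p. as close to $\Sigma$ as we wish, when $\xi$ is small and $t$ is large. Since $(1-\theta/\theta_s-o(1))|W|\le\Delta(W)\le|W|$, we obtain
$$(1-\theta/\theta_s)\varphi(\theta)\le\Sigma(\theta)\le\varphi(\theta).$$
This proves the last assertion.

*Upper bound.* Let $x$ and $x'$ be solutions that agree on $W$. Go through the deleted blocks in the reverse order of deletion. Give the current block its values in $x'$. Then, continuing in the same order, reassign each block whose constraints have become violated; this is possible by (E).

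Each such move produces a solution. It changes only variables within distance $Tr$ of the current block, and there are $o(n)$ of these by (G1). The moves end at $x'$, so $x$ and $x'$ lie in the same cluster.

Hence $\mathcal N_\gamma$ is at most the number of solutions on $W$. By Markov's inequality, this is w.h.p. at most $q^{\Delta(W)+\xi n}$.

*Lower bound.* Put $\rho=\lfloor\delta n\rfloor$ and $\varepsilon=\theta/(\theta-\eta)-1$. Call a solution *exceptional* if some other solution differs from it in between $\rho/2$ and $\rho$ variables of $K$. By (1) and rigidity, the expected number of exceptional solutions is at most $2^nq^{\Delta(I)-\varepsilon\rho/2}$. By Lemma VII.1, w.h.p. they make up at most half of the solutions.

Let $\gamma\le\delta/3$. A path starting from a non-exceptional solution cannot cross this range of distances. So any two members of its cluster differ in at most $\rho$ variables of $K$. The set $S$ on which they agree therefore satisfies $|W\setminus S|=O(\xi n)$.

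Applying (4) to one deleted block after another gives
$$\Delta(S)\ge\Delta(S\cap W)\ge\Delta(W)-O(\xi n).$$
By (1) and Markov's inequality, the clusters $\mathcal C$ that contain a non-exceptional solution w.h.p. satisfy
$$\sum_{\mathcal C}|\mathcal C|^2\le q^{2\Delta(I)-\Delta(W)+O(\xi n)}.$$
Together they contain at least $Z/2\ge q^{\Delta(I)-\xi n}$ solutions. By Cauchy–Schwarz, there are at least $q^{\Delta(W)-O(\xi n)}$ of them. Taking $\xi$ small completes the proof. ∎

## VIII. WHAT'S NEXT

One question raised in [1] is how to deal with short loops. Lemma V.2 and Proposition VI.3 hold on every factor graph, so for generic constraints the peeling already accounts for them. If the peeling with blocks of size $r$ succeeds at some $\theta'>\theta$, then bounded-depth circuits of size $q^{O(r)}$ suffice. If it stops at some $\theta_1<\theta$ with at least $r$ variables left, Proposition VI.3 applies. On general graphs the two exponents differ by a factor of order $\log(m/r)$, which it would be good to remove.

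Theorem III.2(b) lets $n$ and $q$ grow before the number of iterations does. We have not proved that the SP map of a single instance has a non-trivial fixed point above $\theta_*$.

We expect that no polynomial-time algorithm finds solutions between $\theta_*$ and $\theta_s$, but our results cover only stable algorithms and small-depth circuits. It would also be useful to know which structure in a constraint allows an algorithm to pass the SP threshold, as the experiments in [1] indicate for 3-SAT and 3-coloring.
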